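# On the Linking Criterion for Limited Communication Decentralized Estimation: A Short Proof and Two Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns estimation schemes in which sensors exchange scalars and each must recover the joint state of a plant and of all sensors. Alexandru, Pequito, Jadbabaie and Pappas stated that this is possible exactly when the communication graph is strongly connected and has suitable covers by paths and cycles. Read literally, their theorem is false. Sufficiency fails for some plants, and necessity fails for sensors that read no sensor state but their own, unless one path may be omitted. With that amendment, we give a short, self-contained proof that the criterion is necessary for every observable plant and sufficient for almost every plant with the same zero pattern. The same two lemmas give an exact criterion for every prescribed plant. We assume that the graph has an edge, and that the sensors either all read their in-neighbors' states or all read their own.

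## I. Introduction

A sensor that monitors a large dynamical system seldom measures enough to reconstruct its state alone. In a limited communication decentralized estimation scheme, each sensor updates one scalar from its measurement and from the scalars it receives. If the plant, augmented with these scalars, is observable from every sensor, then each sensor recovers the whole state in finite time. The basic question is which communication graphs allow this.

Alexandru, Pequito, Jadbabaie and Pappas introduced the scheme in [2] and stated a general graph criterion in [1, Theorem 4]. Their argument combines the structural observability theorem [3], [4], two matching lemmas from earlier work, augmenting paths, two theorems of [2], and eigenvalue placement on cycles. We know of no later proof. General tests for systems with both fixed and free parameters are available [5], [6], [7]. Of these, the work of Zhang and Zhou [7], which treats fixed and parameter-dependent modes separately, is closest to our result for prescribed plants. We use none of these results.

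The contributions of this paper are: (*i*) we prove the criterion, amended for sensors that read only their own state, to be necessary for every observable plant and sufficient for almost every plant with its pattern, using one parameter count and one determinant expansion; (*ii*) we obtain from the same lemmas an exact criterion for every prescribed plant; and (*iii*) we show by counterexamples that neither the amendment nor the words "almost every" can be removed. The results concern the two setups of [1], recalled next.

## II. Problem Statement

Consider a plant $x[k+1]=Ax[k]$ with $A\in\mathbb R^{n\times n}$, and sensors $\mathcal V=\{1,\dots,m\}$. Sensor $i$ measures $c_i^\intercal x[k]$, where $c_i^\intercal$ is row $i$ of $C\in\mathbb R^{m\times n}$.

The communication graph $\mathcal G$ has an edge $j\to i$, with a real weight $w_{ij}$ of our choice, when sensor $i$ receives the scalar $z_j$. Self-loops are allowed but not required, so memoryless sensors are included. Let $\mathbb N_i^-=\{j: j\to i\}$, and let $W=[w_{ij}]$, with zeros at non-edges. Write $X_S$ for the rows of a matrix $X$ indexed by $S$. The augmented state $(x,z)$ has the dynamics and output matrices

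$$
\tilde A=\begin{bmatrix}A&0\\ C&W\end{bmatrix},\qquad
\tilde C_i=\begin{bmatrix}c_i^\intercal&0\\ 0&I_{\mathcal J_i}\end{bmatrix}.
$$

In the *neighbor setup*, $\mathcal J_i=\mathbb N_i^-$ for all $i$. In the *radio setup*, $\mathcal J_i=\{i\}$ for all $i$. We always work in one of these setups, and we exclude the trivial case in which $\mathcal G$ has no edge. Thus, if $\mathcal G$ is strongly connected, all the sets $\mathbb N_i^-$ and $\mathcal J_i$ are nonempty.

We call the weights *admissible* if $(\tilde A,\tilde C_i)$ is observable for every $i$.

*Problem:* Determine the graphs $\mathcal G$ that carry admissible weights.

## III. Terminology and Previous Results

A *linking* from $S$ into $J$ is a family of vertex-disjoint paths of $\mathcal G$, one starting at each vertex of $S$, all ending in $J$. A path may be a single vertex. A self-loop counts as a cycle, and the empty graph counts as spanned by disjoint cycles.

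A *matching* of a matrix is a set of nonzero entries in distinct rows and columns. A set $B\subseteq\mathcal V$ is *matched* if it indexes the rows of $C$ used by some matching of size $n$ of $\left[\begin{smallmatrix}A\\ C\end{smallmatrix}\right]$. For an observable plant this matrix has rank $n$, so these are its maximum matchings. Let $\delta$ be the number of columns missed by a maximum matching of $A$. These notions depend only on the zero pattern of $(A,C)$. In this terminology, the criterion of [1] reads as follows.

**Condition (P).** The graph $\mathcal G$ is strongly connected. Moreover, for every $i$ there are a matched set $B$ of size $\delta$ and a linking $\mathcal P_i$ from $B$ into $\mathcal J_i$ such that the vertices outside $\mathcal P_i$ are spanned by disjoint cycles. $\circ$

Theorem 4 of [1] asserts that an observable plant has admissible weights if and only if (P) holds. Section VI gives counterexamples to both implications.

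We need one result from systems theory, the Popov–Belevitch–Hautus test.

**Theorem 1 ([8]).** A pair $(F,H)$ is observable if and only if $\left[\begin{smallmatrix}F-\lambda I\\ H\end{smallmatrix}\right]$ has full column rank for every $\lambda\in\mathbb C$. $\diamond$

We write $M_i(\lambda)$ for this matrix when $(F,H)=(\tilde A,\tilde C_i)$.

We also use two textbook facts [9, Ch. VIII]. A field generated over $\mathbb Q$ by $p$ elements contains at most $p$ algebraically independent elements. Algebraic independence over a field persists over its algebraic extensions.

As in [6], we express genericity through algebraic independence. A plant is *generic* if its nonzero entries are algebraically independent over $\mathbb Q$. Weights are *generic* for a given plant if they are algebraically independent over the field generated by the plant's entries. Three observations follow.

- **(G1)** Almost all plants with a given pattern are generic, and almost all weights are generic for a given plant. Indeed, the exceptions lie in the zero sets of countably many nonzero polynomials.
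- **(G2)** Observability means that some maximal minor of the observability matrix is nonzero, and these minors are integer polynomials in the entries. It is therefore preserved when the weights are replaced by generic ones. It is also preserved when both plant and weights are replaced by generic ones with the same pattern.
- **(G3)** For a generic plant, a square submatrix of $\left[\begin{smallmatrix}A\\ C\end{smallmatrix}\right]$ is nonsingular exactly when it has a perfect matching, since distinct matchings give distinct monomials. In particular, $\dim\ker A=\delta$.

## IV. Limited Communication Analysis

This section contains the two lemmas on which the proof rests. Lemma 1 describes the supports of eigenvectors. Lemma 2 decides the rank test at one fixed $\lambda$.

**Lemma 1.** Let $F$ be a square matrix whose nonzero entries are algebraically independent over $\mathbb Q$, and let $Fv=\lambda v$ with $v\neq0$. Put

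$$T=\{t:v_t\ne0\},\qquad N(T)=\{r: F_{rt}\neq0\text{ for some }t\in T\}.$$

If $\lambda=0$, then $|N(T)|<|T|$. If $\lambda\ne0$, then $N(T)=T$. $\diamond$

*Proof.* Scale $v$ so that one coordinate is $1$, and let $q$ be the number of nonzero entries of $F$. In each row $r\in N(T)$, mark one nonzero entry $F_{rt}$ with $t\in T$. Then

$$F_{rt}=\Big(\lambda v_r-\sum_{s\ne t}F_{rs}v_s\Big)\Big/v_t .$$

Hence all $q$ entries lie in the field generated by the $q-|N(T)|$ unmarked ones, the other $|T|-1$ nonzero coordinates of $v$, and $\lambda$. Therefore $q\le q-|N(T)|+|T|$, that is, $|N(T)|\le|T|$.

If $\lambda=0$, the last generator is not needed and the inequality is strict. If $\lambda\neq0$, then $(Fv)_r\neq0$ for every $r\in T$. Thus $T\subseteq N(T)$, and the two sets are equal. $\blacksquare$

Call $B\subseteq\mathcal V$ a *$\lambda$-set* if $\left[\begin{smallmatrix}(A-\lambda I)_R\\ C_B\end{smallmatrix}\right]$ is square and nonsingular for some $R\subseteq\{1,\dots,n\}$. By (G3), the $0$-sets of a generic plant are exactly its matched sets.

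**Condition $L_i(\lambda)$.** For some $\lambda$-set $B$, there is a linking from $B$, or from $B\setminus\{i\}$, into $\mathcal J_i$. If $\lambda=0$, the vertices outside the linking must also be spanned by disjoint cycles. $\circ$

**Lemma 2.** Fix any plant, a sensor $i$ and $\lambda\in\operatorname{spec}(A)\cup\{0\}$. Let the weights be generic.

(a) If $L_i(\lambda)$ holds, then $M_i(\lambda)$ has full column rank.

(b) If $M_i(\lambda)$ has full column rank and $W-\lambda I$ is nonsingular, then $L_i(\lambda)$ holds with $|B|=\dim\ker(A-\lambda I)$. For $\lambda=0$ in the neighbor setup, the linking can be taken from all of $B$. $\diamond$

*Proof.* For $R\subseteq\{1,\dots,n\}$, $E\subseteq\{i\}$ and $J\subseteq\mathcal J_i$ with $|R|+|E|+|J|=n$, form the following square matrix from rows of $M_i(\lambda)$:

$$
Q=\begin{bmatrix}(A-\lambda I)_R&0\\ C_E&0\\ C&W-\lambda I\\ 0&I_J\end{bmatrix}.
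$$

Expanding along the unit rows, and then along the remaining $z$-columns, gives

$$
\det Q=\sum_\sigma\pm\det\begin{bmatrix}(A-\lambda I)_R\\ C_E\\ C_{S_\sigma}\end{bmatrix}\prod_{t\in\mathcal V\setminus J}[W-\lambda I]_{\sigma(t),t}. \tag{1}
$$

Here $\sigma$ ranges over the injections $\mathcal V\setminus J\to\mathcal V$, and $S_\sigma$ is the complement of the image of $\sigma$.

View (1) as a polynomial in the weights. Each monomial of the term of $\sigma$ determines $\sigma$, because its off-diagonal weights are exactly the $w_{\sigma(t),t}$ with $\sigma(t)\neq t$. So different terms cannot cancel. The weights remain algebraically independent after $\lambda$ is adjoined to the field of the plant. Hence $\det Q\ne0$ exactly when some term is nonzero.

The arrows $t\mapsto\sigma(t)$ partition $\mathcal V$ into cycles and paths from $S_\sigma$ onto $J$, and every such partition comes from an injection. The product in (1) is nonzero exactly when all arrows are edges of $\mathcal G$, except that fixed points need no self-loop when $\lambda\ne0$. The determinant in front of it is nonzero exactly when $E\cap S_\sigma=\emptyset$ and $B=E\cup S_\sigma$ is a $\lambda$-set with row set $R$. Consequently,

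$$\text{some } Q \text{ is nonsingular}\iff L_i(\lambda)\text{ holds}.$$

(For the reverse implication with $\lambda\neq0$, let $\sigma$ fix every vertex outside the linking.) This proves (a).

For (b), let $R$ index a row basis of $A-\lambda I$. Since $W-\lambda I$ is nonsingular, the rows of $[\,(A-\lambda I)_R\;\;0\,]$ and $[\,C\;\;W-\lambda I\,]$ form a row basis of $\tilde A-\lambda I$. Complete it to a basis of $\mathbb C^{n+m}$ with rows of $\tilde C_i$. This gives a nonsingular $Q$, and $|B|=n-|R|=\dim\ker(A-\lambda I)$.

In the neighbor setup, $[\,c_i^\intercal\;\;0\,]$ is row $i$ of $[\,C\;\;W\,]$ minus a combination of rows of $[\,0\;\;I_{\mathcal J_i}]$. So for $\lambda=0$ we can take $E=\emptyset$. $\blacksquare$

**Remark 1.** The conclusion of Lemma 1 is classical in substance, since it is the core of the structural observability theorem [3], [4]. See [10], [11] for earlier simplified proofs of that theorem. Counting transcendence degrees is also a familiar device for zero patterns [6], [12]. Formula (1) combines the expansion of mixed matrices [6] with the path and cycle expansion of determinants due to Coates [13]. For the relation between linkings and generic rank, see [14]. $\diamond$

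## V. Main Results

Let (P′) be condition (P) with one amendment: in the radio setup, $\mathcal P_i$ may start from $B\setminus\{i\}$ instead of $B$. This reflects that sensor $i$ reads its own measurement directly. In the neighbor setup, (P′) is (P). The corrected form of [1, Theorem 4] is the following.

**Theorem 2.** Let $(A,C)$ be observable, and consider either setup of Section II. If admissible weights exist, then (P′) holds. Conversely, if (P′) holds, then for almost every plant with the zero pattern of $(A,C)$, almost all weights are admissible. $\diamond$

*Proof.* By (G1) and (G2), in both directions we may take the plant and the weights to be generic, and the plant remains observable. The nonzero entries of $\tilde A$ are then algebraically independent over $\mathbb Q$.

*(Necessity)* Suppose that no path leads from $j$ to $i$. Then none leads from $j$ to $\mathcal J_i$, so the initial state $x=0$, $z=e_j$ gives sensor $i$ zero output at all times. Hence $\mathcal G$ is strongly connected.

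Next, suppose that $Wz=0$, where $z\neq0$ has support $T$. Lemma 1 gives $|N(T)|<|T|$. Thus $N(T)\neq\mathcal V$. Also $T\ne\mathcal V$, because $N(\mathcal V)=\mathcal V$. Choose $i\notin N(T)$ in the neighbor setup, and $i\notin T$ in the radio setup. In both cases $z$ vanishes on $\mathcal J_i$, so $(0,z)\in\ker M_i(0)$, contradicting Theorem 1.

Hence $W$ is nonsingular. Lemma 2(b) at $\lambda=0$, together with (G3), now gives (P′).

*(Sufficiency)* By (G3) and Lemma 2(a), $M_i(0)$ has full column rank. Let $\lambda\ne0$, and suppose that $0\ne(x,z)\in\ker M_i(\lambda)$. If $z=0$, then $Ax=\lambda x$ and $Cx=0$, contradicting the observability of $(A,C)$. So some $z_j$ is nonzero.

By Lemma 1 applied to $\tilde A$, the support of $z$ is closed under following edges of $\mathcal G$. By strong connectivity, it is all of $\mathcal V$. But $z$ vanishes on the nonempty set $\mathcal J_i$, a contradiction. Theorem 1 completes the proof. $\blacksquare$

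The sufficiency proof never uses $|B|=\delta$. Hence Theorem 2 also holds if (P′) allows matched sets of any size.

In [1] and [2] the plant is prescribed and only the weights are free. The same lemmas settle this case with no exceptional plants, by requiring one linking for each eigenvalue.

**Theorem 3.** For every real plant $(A,C)$, in either setup of Section II, the following are equivalent:

(i) admissible weights exist;

(ii) almost all weights are admissible;

(iii) $\mathcal G$ is strongly connected, and $L_i(\lambda)$ holds for all $i\in\mathcal V$ and $\lambda\in\operatorname{spec}(A)\cup\{0\}$. $\diamond$

*Proof.* By (G1) and (G2), both (i) and (ii) say that generic weights are admissible. Take such weights.

*(Necessity)* The arguments above for the strong connectivity of $\mathcal G$ and the nonsingularity of $W$ did not use the genericity of the plant. For a nonzero $\lambda\in\operatorname{spec}(A)$, the determinant of $W-\lambda I$ is a polynomial in the weights with constant term $(-\lambda)^m$, so it too is nonzero. Lemma 2(b) gives (iii).

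*(Sufficiency)* Lemma 2(a) covers $\lambda\in\operatorname{spec}(A)\cup\{0\}$. For any other $\lambda$, a nonzero $(x,z)\in\ker M_i(\lambda)$ has $x=0$ and $Wz=\lambda z$. By Lemma 1 applied to $W$ and strong connectivity, $z$ has no zero coordinate. This contradicts its vanishing on $\mathcal J_i$. $\blacksquare$

**Remark 2.** Condition (P′) is exact for a prescribed observable plant whenever its nonzero eigenvalues have geometric multiplicity one and its matched sets of size $\delta$ are $0$-sets. Indeed, (P′) then gives $L_i(0)$. For a nonzero eigenvalue $\lambda$, some $c_s^\intercal$ does not annihilate the eigenvector, so $\{s\}$ is a $\lambda$-set, and strong connectivity supplies a path from $s$ into $\mathcal J_i$. This covers, for instance, every observable plant whose eigenvalues are distinct and nonzero. $\diamond$

## VI. Illustrative Examples

**Example 1 ((P) is not sufficient for every plant).** Let $A=C=I_3$, and let $\mathcal G$ be the cycle $1\to2\to3\to1$. The plant is observable, $\delta=0$, and (P) holds with empty linkings. In either setup $\tilde C_i$ has two rows, while $\tilde A-I$ has only three nonzero rows. Thus $\operatorname{rank}M_i(1)\le5<6$ for all weights.

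Likewise, $A=C=I_4$ on a directed 4-cycle with all self-loops gives $\operatorname{rank}M_i(1)\le7<8$. This also contradicts [2, Theorem 3], which passes from structural observability to observability for a prescribed plant and is used in [1].

**Example 2 ((P) is not necessary in the radio setup).** Let $A=0_{2\times2}$ and $C=I_2$, and let $\mathcal G$ be the cycle $1\to2\to1$ with unit weights. Sensor 1 reads

$$x_1[0],\qquad z_1[0],\qquad z_1[1]=x_1[0]+z_2[0],\qquad z_1[2]=x_2[0]+z_1[0].$$

It therefore recovers the whole state, and by symmetry so does sensor 2. Yet $\delta=2$, and two disjoint paths cannot end in $\{i\}$, so (P) fails. The same happens for every nonsingular diagonal $C$, so genericity does not help. Condition (P′) holds, with the single path from the other sensor to $i$.

**Example 3 (the setups cannot be mixed).** Let $A=[a]$ and $C=(c,0,0)^\intercal$ be generic, and put generic weights on the edges $1\leftrightarrow2$ and $1\leftrightarrow3$. Take $\mathcal J_1=\{2,3\}$, $\mathcal J_2=\{2\}$ and $\mathcal J_3=\{3\}$. The kernel of $\tilde A$ is spanned by $x=0$, $z=(0,w_{13},-w_{12})$, which every sensor sees. The argument for $\lambda\neq0$ in Theorem 2 applies to any nonempty sets $\mathcal J_i$. So the weights are admissible, although $\delta=0$ and $\mathcal G$ is not spanned by disjoint cycles.

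## VII. Conclusions

The linking criterion of [1] does not hold as literally stated. With the amendment for the radio setup, it is necessary for every observable plant and sufficient for almost every plant with the same pattern. The proof needs only the rank test, a parameter count and one determinant expansion. The same tools give an exact criterion for every prescribed plant in both setups. For the design problem of [1], this means that a plant with repeated nonzero eigenvalues may need more communication links than its zero pattern indicates.

## References

[1] A. B. Alexandru, S. Pequito, A. Jadbabaie, and G. J. Pappas, "On the limited communication analysis and design for decentralized estimation," arXiv:1801.05849, 2018.

[2] A. B. Alexandru, S. Pequito, A. Jadbabaie, and G. J. Pappas, "Decentralized observability with limited communication between sensors," arXiv:1609.02651, 2016.

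[3] C.-T. Lin, "Structural controllability," *IEEE Trans. Automat. Control*, vol. 19, pp. 201–208, 1974.

[4] R. W. Shields and J. B. Pearson, "Structural controllability of multiinput linear systems," *IEEE Trans. Automat. Control*, vol. 21, pp. 203–212, 1976.

[5] B. D. O. Anderson and H.-M. Hong, "Structural controllability and matrix nets," *Int. J. Control*, vol. 35, pp. 397–416, 1982.

[6] K. Murota, *Matrices and Matroids for Systems Analysis*. Springer, 2000.

[7] Y. Zhang and T. Zhou, "Structural controllability of a networked dynamic system with LFT parameterized subsystems," arXiv:1806.03479, 2018.

[8] M. L. J. Hautus, "Controllability and observability conditions of linear autonomous systems," *Indag. Math.*, vol. 31, pp. 443–448, 1969.

[9] S. Lang, *Algebra*, rev. 3rd ed. Springer, 2002.

[10] S. Hosoe and K. Matsumoto, "On the irreducibility condition in the structural controllability theorem," *IEEE Trans. Automat. Control*, vol. 24, 1979.

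[11] A. Linnemann, "A further simplification in the proof of the structural controllability theorem," *IEEE Trans. Automat. Control*, vol. 31, 1986.

[12] Y. Shitov, "Three observations on spectra of zero-nonzero patterns," arXiv:1705.08765, 2017.

[13] C. L. Coates, "Flow-graph solutions of linear algebraic equations," *IRE Trans. Circuit Theory*, vol. 6, 1959.

[14] J. W. van der Woude, "A graph-theoretic characterization for the rank of the transfer matrix of a structured system," *Math. Control Signals Systems*, vol. 4, 1991.
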